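\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\HWN}{\mathrm{HWN}_d}
\newcommand{\risk}{\mathcal{R}_n}
\newcommand{\shell}{\mathcal{K}}
\newcommand{\info}{\mathcal{I}}
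\newcommand{\score}{\mathsf{s}}

\begin{document}

\title{Faster Than Root-$n$ Minimax Location Estimation for High-Dimensional Hyperbolic Wrapped Normal Models with Decaying Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the order of the minimax risk for the location of the anisotropic hyperbolic wrapped normal distribution, under squared geodesic loss, for every sample size $n\ge2$ and dimension $d\ge2$. If the covariance is unknown and positive definite, and its ordered eigenvalues are bounded by $\lambda_1\ge\dots\ge\lambda_d$, the order is
\[
\frac1n\min\Bigl\{1,\ \sum_{j=1}^d\min\bigl(\lambda_j,(n\wedge d)^{-1/2}\bigr)\Bigr\},
\]
with constants depending only on an upper bound for $\lambda_1$. When the eigenvalues are summable and the dimension grows, the location can therefore be estimated faster than root-$n$. For $d\ge n$, the risk has order $n^{-3/2+1/(2\nu)}$ if $\lambda_j=j^{-\nu}$ with $\nu>1$, and order $n^{-3/2}$ if $\lambda_j=2^{-j}$. One explicit estimator attains all these rates without any knowledge of the covariance. In these examples the sample Fr\'echet mean is suboptimal by a power of $n$, and no estimator uniformly attains the fixed-dimension information bound when $d/n\to\infty$. For eigenvalues confined to a fixed compact subinterval of $(0,\infty)$, we also find the exact limit of the minimax risk as $d\to\infty$ with $n\ge2$ fixed.
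\end{abstract}

\section{Introduction}

The hyperbolic wrapped normal (HWN) distribution of \citet{nagano} is a widely used Gaussian-type model for hierarchical data. \citet{you} gave it a likelihood theory. With the dimension fixed and the covariance in the interior of a shell
\[
\shell=\{\Sigma:\lambda_-I\preceq\Sigma\preceq\lambda_+I\},
\]
the profile maximum likelihood estimator of the location is asymptotically efficient. The benchmark risk is $n^{-1}\tr(\info_{\alpha\alpha\cdot\beta}^{-1})$, where $\info_{\alpha\alpha\cdot\beta}$ is the efficient information for location. That paper sets aside finite-sample minimaxity over the whole manifold, and it names growing dimension as an open direction. Both lead to one question: how accurately can the location be estimated from $n$ observations in dimension $d$ when the covariance is unknown?

We answer this question up to constant factors. We keep the upper bound $\Sigma\preceq\lambda_+I$ and replace the lower bound by positive definiteness alone. For a spectrum $\lambda=(\lambda_1,\dots,\lambda_d)$ with $\lambda_+\ge\lambda_1\ge\dots\ge\lambda_d>0$, put
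\begin{equation}\label{eq:V}
\tau=\sum_{j=1}^d\lambda_j,\qquad p_j=\frac{\lambda_j}{1+\tau},\qquad
V_m(\lambda)=\sum_{j=1}^d\frac{p_j}{1+mp_j^2}.
\end{equation}
The risk is governed by $V_m(\lambda)/n$ with $m=n\wedge d$. In the Euclidean normal model it is $\tau/n$. For a fixed summable sequence of eigenvalues, $V_m(\lambda)\to0$ as $m\to\infty$, so curvature changes the rate of convergence.

The reason is as follows. If tangent coordinates are computed at a slightly wrong base point, each observation is shifted, as in Euclidean space. In addition, all of its coordinates are multiplied by a common factor, which varies between observations and is approximately affine in the error. After whitening, this factor can be measured to accuracy $m^{-1/2}$, however small the trailing eigenvalues are. Regressing these measurements on the observations recovers the error in the directions of large variance.

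Our contributions are listed below. All of them assume $0\prec\Sigma\preceq\lambda_+I$, and constants may depend on $\lambda_+$.
\begin{enumerate}
\item We construct an estimator, free of tuning parameters, whose risk is at most $CV_{n\wedge d}(\lambda)/n$ at every location and every covariance with spectrum $\lambda$.
\item We prove a matching lower bound for every $\lambda$, over the covariances whose leading $4n$ eigenvalues are those of $\lambda$ and whose other eigenvalues are no larger. Under a tail condition, which holds for $j^{-\nu}$ with $\nu>1$ and for geometric decay, the bound remains valid when the whole spectrum is known. The formula in the abstract follows, and it needs no tail condition.
\item We show that the sample Fr\'echet mean can lose a factor of order $n$. We also show that the benchmark of \citet{you} has order $V_d(\lambda)/n$, which can be far below the minimax risk when $d\gg n$.
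\item On a fixed shell $\shell$, we prove that for each $n\ge2$ the minimax risk tends to $\arsinh^2(n^{-1/2})$ as $d\to\infty$. Isometry-equivariant estimators cannot attain this limit.
\end{enumerate}

\paragraph{Related literature.}
The closest work is \citet{you}. Likelihood estimation for wrapped Gaussians on positive definite matrices appears in \citet{surrel}. For Fr\'echet means in nonpositive curvature, dimension-free risk bounds of order $1/n$ were proved by \citet{legouic} and \citet{brunel}, and \citet{boukhateb} obtained the optimal general constant, which here gives $\tau/n$. \citet{pennec} showed that negative curvature reduces the constant in front of $1/n$. \citet{yokota} studied the geometry of isotropic wrapped normals in high dimension, where a fixed sample approaches a regular simplex after rescaling. Best equivariant estimators on manifolds were derived by \citet{mccormack}. The idea of improving on them by breaking the symmetry, which we use in Section~\ref{sec:shell}, goes back to the covariance estimator of \citet{james}.

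Several ingredients are borrowed. Quadratic forms are known to reveal the individual scales of high-dimensional elliptical observations \citep{elkaroui,couillet}. Our splitting of a covariance into leading and trailing parts follows \citet{bartlett}, and the ridge calculation is of the kind in \citet{caponnetto}. The lower bound uses the van Trees inequality and transfers a score between independent summands, in the spirit of \citet{stam}. We know of no earlier result giving faster than root-$n$ rates, or minimax rates for general spectra, in this model.

\medskip
Section~\ref{sec:model} defines the model and the estimator, and Section~\ref{sec:prelim} gives preliminary estimates. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds. Section~\ref{sec:compare} makes the comparisons, and Section~\ref{sec:shell} treats the fixed shell. All proofs are in the Appendix.

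\section{The model and the estimator}\label{sec:model}

\subsection{Geometry, density, and risk}

We use the Lorentz model $\Hh^d=\{x\in\R^{d+1}:\langle x,x\rangle_L=-1,\ x_0>0\}$, where $\langle x,y\rangle_L=-x_0y_0+\sum_{j\ge1}x_jy_j$. The distance satisfies $\cosh\rho(x,y)=-\langle x,y\rangle_L$, and the origin is $o=(1,0,\dots,0)$. The \emph{Klein coordinate} of $x$ is $(x_1,\dots,x_d)/x_0$. Its norm is $\tanh\rho(o,x)$, and totally geodesic subspaces are affine in this coordinate. The \emph{centroid} of finitely many points is the positive multiple of their sum that lies on $\Hh^d$.

Following \citet{you}, write $PT$ for parallel transport and set
\[
\T_\mu(x)=PT_{o\to\mu}^{-1}\Log_\mu(x)\in\R^d,\qquad \varphi(v)=\log\frac{\sinh\|v\|}{\|v\|}.
\]
Then $X\sim\HWN(\mu,\Sigma)$ means $\T_\mu(X)\sim N(0,\Sigma)$. Up to a term depending only on $\Sigma$, the log-density with respect to volume is
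\begin{equation}\label{eq:density}
-\tfrac12\T_\mu(x)^\top\Sigma^{-1}\T_\mu(x)-(d-1)\varphi(\T_\mu(x)).
\end{equation}
An isometry $g$ carries $\HWN(\mu,\Sigma)$ to $\HWN(g\mu,U\Sigma U^\top)$ for some orthogonal $U$.

We observe i.i.d.\ $X_1,\dots,X_n$ from this distribution. Throughout, $n\ge2$, $d\ge2$ and $m=n\wedge d$, and every spectrum satisfies $\lambda_+\ge\lambda_1\ge\dots\ge\lambda_d>0$. The $j$th largest eigenvalue of a matrix $S$ is $\eig_j(S)$. For a class $\mathcal C$ of positive definite matrices, the minimax risk is
\[
\risk(\mathcal C)=\inf_{\delta}\ \sup_{\mu\in\Hh^d,\ \Sigma\in\mathcal C}\E\,\rho\bigl(\delta(X_1,\dots,X_n),\mu\bigr)^2 .
\]
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\lambda_+$ unless stated otherwise.

\subsection{Radial regression}

\begin{definition}[Radial regression estimator]\label{def:est}
If $m<12$, let $\hat\mu_n$ be the centroid of the sample. Otherwise put $N=\lfloor n/3\rfloor$, $k=\lfloor m/12\rfloor$ and $\theta=m^{-1/2}$. Fix three disjoint subsamples of size $N$, and write $\ave_2$ and $\ave_3$ for averages over the second and third.
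\begin{enumerate}[label=(\roman*)]
\item Let $\tilde\mu$ be the centroid of the first subsample. Put $\tilde Z_i=\T_{\tilde\mu}(X_i)$ and $\tilde W_i=\nabla\varphi(\tilde Z_i)$.
\item Let $S=\ave_2\tilde Z_i\tilde Z_i^\top$. Form $\tilde\Sigma$ by raising every eigenvalue of $S$ below $\eig_k(S)$ to $\eig_k(S)$.
\item On the third subsample, put $Y_i=\tilde Z_i^\top\tilde\Sigma^{-1}\tilde Z_i$, $\bar Y=\ave_3Y_i$ and $y_i=\frac12(Y_i/\bar Y-1)$.
\item Set
\[
\hat a=\bigl(\ave_3\tilde W_i\tilde W_i^\top+\theta I\bigr)^{-1}\ave_3\tilde W_iy_i,
\qquad
\hat\mu_n=\Exp_{\tilde\mu}\bigl(-PT_{o\to\tilde\mu}\hat a\bigr).
\]
\end{enumerate}
\end{definition}

The matrix $S$ has rank $N\wedge d\ge k$ almost surely, so the estimator is well defined. Step (ii) is the spectral clipping of \citet{you}, with the floor chosen from the data. The computation requires one eigendecomposition and one ridge regression. Each step is intrinsic, so $\hat\mu_n$ is equivariant under isometries.

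\section{Analytic preliminaries}\label{sec:prelim}

By equivariance, it is enough to analyze the estimator at $\mu=o$ and $\Sigma=\diag(\lambda)$. We do so in this section and in Proposition~\ref{prop:linear}. For an observation $X$, write
\[
Z=\T_o(X),\qquad r=\|Z\|,\qquad b(r)=r\coth r,\qquad K=Z/b(r),\qquad W=\nabla\varphi(Z).
\]
Thus $K$ is the Klein coordinate of $X$, and both $K$ and $W$ have norm at most one. The first lemma identifies the common factor described in the introduction.

\begin{lemma}[Change of base point]\label{lem:base}
Let $\tilde\mu$ have Klein coordinate $a$ with $\|a\|\le1/2$. Put $\tilde Z=\T_{\tilde\mu}(X)$ and $\tilde W=\nabla\varphi(\tilde Z)$. There is a symmetric matrix $\Gamma$, depending only on $a$, with $I\preceq\Gamma\preceq(1-\|a\|^2)^{-1/2}I$, such that
\begin{gather}
\tilde Z=\omega\,\Gamma\bigl(Z-b(r)a\bigr),\qquad
\log\omega=\varphi(Z)-\varphi(\tilde Z)=a^\top W+O(\|a\|^2),\label{eq:base}\\
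\tilde W=W+O(1)\,a+O(\|a\|)\,K.\label{eq:baseW}
\end{gather}
The $O(\cdot)$ terms are scalars, and their constants are absolute.
\end{lemma}

For a deterministic $t$, we write $\xi=O_*(t)$ if $(\E\|\xi\|^q)^{1/q}\le C_qt$ for every finite $q\ge1$, with $C_q$ depending only on $q$ and $\lambda_+$. Such a bound holds \emph{on an event} if it holds after multiplication by the indicator of that event. By the inequalities of H\"older and Minkowski, these bounds can be multiplied and averaged. Let $P=\diag(p_j)$ and $s=\tr P=\tau/(1+\tau)$.

\begin{lemma}[Moment bounds]\label{lem:moments}
Let $M$ be a deterministic matrix and put $v_M=\{\tr(MPM^\top)\}^{1/2}$. Let $a$ be the Klein coordinate of the centroid of $N\ge2$ observations.
\begin{enumerate}[label=(\alph*)]
\item The ratio $b(r)/\sqrt{1+\tau}$ and its reciprocal are $O_*(1)$. Both $MK$ and $MW$ are $O_*(v_M)$. The matrix $\E WW^\top$ is diagonal, and its $j$th entry is $\asymp p_j$.
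\item $Ma=O_*(v_M/\sqrt N)$.
\item $\log(1-v^\top K)=O_*(1)$ for each fixed $v$ with $\|v\|\le1$, and $\artanh\|a\|=O_*(\log N)$.
\end{enumerate}
\end{lemma}

When $d>n$, the covariance cannot be inverted accurately. The next lemma shows that clipping still whitens a number of directions of order $m$, whatever the spectrum. From now on, $a$ is the Klein coordinate of the point $\tilde\mu$ in Definition~\ref{def:est}.

\begin{lemma}[Whitening by clipping]\label{lem:clip}
Let $m\ge12$, $\kappa=\lambda_k+N^{-1}\sum_{j>k}\lambda_j$ and $\Sigma_\kappa=\Sigma+\kappa I$. Then
\[
m/72\le\tr(\Sigma\Sigma_\kappa^{-1})\le m.
\]
There are an event $\mathcal G_0$ with $\Prob(\mathcal G_0^c)\le Ce^{-cn}$ and a random variable $L=O_*(1)$, both determined by the first two subsamples, such that on $\mathcal G_1=\mathcal G_0\cap\{\|a\|\le1/2\}$,
\[
L^{-1}\Sigma_\kappa^{-1}\preceq Q:=\Gamma\tilde\Sigma^{-1}\Gamma\preceq L\Sigma_\kappa^{-1}.
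\]
\end{lemma}

\section{The adaptive risk bound}\label{sec:upper}

The responses $y_i$ follow an approximate linear model whose coefficient is the error of $\tilde\mu$.

\begin{proposition}[Linear model for the responses]\label{prop:linear}
Let $m\ge12$ and $\varepsilon_i=Z_i^\top QZ_i/\tr(Q\Sigma)-1$. There is an event $\mathcal G\subset\mathcal G_1$, with $\Prob(\mathcal G^c)\le C_qn^{-q}$ for every $q$, on which the third subsample satisfies
\[
y_i=\tilde W_i^\top a+\tfrac12\varepsilon_i+R_i,\qquad \varepsilon_i=O_*(\theta),\qquad R_i=O_*(\theta/\sqrt n).
\]
\end{proposition}

In the $j$th eigendirection, the centroid has precision of order $n/p_j$, and the regression adds precision of order $nmp_j$. Summing the reciprocals of the total precisions suggests \eqref{eq:V}. The next theorem confirms this.

\begin{theorem}[Upper bound]\label{thm:upper}
For all $n\ge2$, $d\ge2$ and $\mu\in\Hh^d$, and every $0\prec\Sigma\preceq\lambda_+I$ with spectrum $\lambda$,
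\[
\E\,\rho(\hat\mu_n,\mu)^2\le C\,\frac{V_{n\wedge d}(\lambda)}{n}.
\]
\end{theorem}

\section{Minimax lower bounds}\label{sec:lower}

We consider three nested classes of positive definite matrices:
\begin{align*}
\mathcal E(\lambda)&=\{\Sigma:\eig_j(\Sigma)\le\lambda_j\text{ for all }j\},\\
\mathcal N_n(\lambda)&=\{\Sigma\in\mathcal E(\lambda):\eig_j(\Sigma)=\lambda_j\text{ for }j\le d\wedge4n\},\\
\mathcal O(\lambda)&=\{\Sigma:\eig_j(\Sigma)=\lambda_j\text{ for all }j\}.
\end{align*}
In the smallest class only the eigenvectors are unknown. For that class we use the tail condition
\begin{equation}\label{eq:tail}
d\le4n\qquad\text{or}\qquad\sum_{j>4n}\lambda_j\le Bn\lambda_{4n}.
\end{equation}

Two facts limit every estimator. First, if the trailing eigenvectors are unknown, the trailing coordinates are informative only through their Gram matrix. This reduces the information about the scale of one observation from order $d$ to order at most $n$.

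\begin{lemma}[Scale information in a Gram matrix]\label{lem:gram}
Let $d>4n$ and assume \eqref{eq:tail}. Let $G_j=(G_{1j},\dots,G_{nj})^\top$, $n<j\le d$, be independent standard normal vectors. Put
\[
A=\sum_{j>n}\lambda_jG_jG_j^\top,\qquad \eta_i=\E\Bigl[\sum_{j>n}(G_{ij}^2-1)\Bigm|A\Bigr].
\]
Then $\E\eta_i^2\le C(1+B)^2n$, with $C$ absolute.
\end{lemma}

Second, an estimator can learn little about directions outside the span of the data.

\begin{lemma}[Distance to the span]\label{lem:span}
Let $F$ be the smallest totally geodesic subspace containing $n+1$ independent observations from $\HWN(o,\diag(\lambda))$. Then $\risk(\mathcal O(\lambda))\ge\E\,\rho(o,F)^2$.
\end{lemma}

Together, these lemmas show that Theorem~\ref{thm:upper} is sharp.

\begin{theorem}[Minimax risk at a given spectrum]\label{thm:lower}
Let $n\ge2$, $d\ge2$ and $\lambda_+\ge\lambda_1\ge\dots\ge\lambda_d>0$.
\begin{enumerate}[label=(\alph*)]
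\item If \eqref{eq:tail} holds, then $\risk(\mathcal O(\lambda))\asymp V_{n\wedge d}(\lambda)/n$, with constants depending only on $\lambda_+$ and $B$.
\item With no further condition, $\risk(\mathcal N_n(\lambda))\asymp V_{n\wedge d}(\lambda)/n$.
\end{enumerate}
The estimator $\hat\mu_n$ attains both rates.
\end{theorem}

\begin{corollary}[Minimax risk under eigenvalue bounds]\label{cor:envelope}
For all $n\ge2$, $d\ge2$ and $\lambda_+\ge\lambda_1\ge\dots\ge\lambda_d>0$,
\[
\risk(\mathcal E(\lambda))\asymp\frac1n\min\Bigl\{1,\ \sum_{j=1}^d\min\bigl(\lambda_j,(n\wedge d)^{-1/2}\bigr)\Bigr\},
\]
and $\hat\mu_n$ attains this rate. In particular, if the $\lambda_j$ are the first $d$ terms of a fixed summable sequence, then $n\risk(\mathcal E(\lambda))\to0$ as $n\wedge d\to\infty$.
\end{corollary}

\section{Comparison with the Fr\'echet mean and the information bound}\label{sec:compare}

We now express the two classical benchmarks in terms of $V$.

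\begin{proposition}\label{prop:compare}
Let $0\prec\Sigma\preceq\lambda_+I$ have spectrum $\lambda$.
\begin{enumerate}[label=(\alph*)]
\item The sample Fr\'echet mean $\hat\mu_F$ satisfies $\E\,\rho(\hat\mu_F,\mu)^2\ge cV_0(\lambda)/n$, where $V_0(\lambda)=\tau/(1+\tau)$.
\item The efficient information of one observation satisfies $\tr(\info_{\alpha\alpha\cdot\beta}^{-1})\asymp V_d(\lambda)$.
\end{enumerate}
\end{proposition}

The information bound therefore has the order of $\risk(\mathcal O(\lambda))$ whenever $d=O(n)$. Table~\ref{tab:rates} gives three examples. Each satisfies \eqref{eq:tail} with fixed $B$ and has $\tau\asymp1$, so the entries follow by summing $\min\{\lambda_j,1/(m\lambda_j)\}$. In all three, the ratio of the minimax risk to the information bound diverges when $d/n\to\infty$. In the last one with $d\ge n$, the minimax risk has order $n^{-2}$, while the risk of the Fr\'echet mean is at least $c/n$.

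\begin{table}[ht]
\centering
\caption{Orders of the risk, with $m=n\wedge d$. Constants in the first row depend on $\nu$.}
\label{tab:rates}
\small
\begin{tabular}{lccc}
\toprule
Spectrum & Fr\'echet mean (at least) & $\risk(\mathcal O(\lambda))$ & Information bound\\
\midrule
$\lambda_j=j^{-\nu}$, $\nu>1$ & $n^{-1}$ & $n^{-1}m^{-(\nu-1)/(2\nu)}$ & $n^{-1}d^{-(\nu-1)/(2\nu)}$\\
$\lambda_j=2^{-j}$ & $n^{-1}$ & $n^{-1}m^{-1/2}$ & $n^{-1}d^{-1/2}$\\
$\lambda_1=1$, $\lambda_j=2^{-j}/d$ $(j\ge2)$ & $n^{-1}$ & $n^{-1}m^{-1}$ & $n^{-1}d^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\section{The exact limit on a fixed covariance shell}\label{sec:shell}

A fixed shell excludes eigenvalue decay. In that setting Lemma~\ref{lem:span} is sharp in high dimension, including its constant.

\begin{theorem}[Exact limiting risk]\label{thm:shell}
Fix $0<\lambda_-<\lambda_+$ and $n\ge2$. Then
\[
\lim_{d\to\infty}\risk(\shell)=\arsinh^2(n^{-1/2}).
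\]
For estimators that are equivariant under all isometries, the lower limit of the risk along any sequence of parameters in $\Hh^d\times\shell$ is at least $\artanh^2(n^{-1/2})$, which is strictly larger.
\end{theorem}

The limit is attained by adding a point at infinity to the sample. Put $X_0=(1,1,0,\dots,0)$ and $H_{il}=-\langle X_i,X_l\rangle_L$, and read indices modulo $n+1$. The estimator is the point of $\Hh^d$ proportional to
\begin{equation}\label{eq:ideal}
\sum_{i=0}^n\Bigl(\frac{H_{i+1,i+2}}{H_{i,i+1}H_{i,i+2}}\Bigr)^{1/2}X_i .
\end{equation}

\section{Conclusion}

For covariances with bounded largest eigenvalue, we have found the order of the finite-sample minimax risk for the HWN location under arbitrary eigenvalue bounds and in every dimension. Directions of small variance carry information about the location in directions of large variance. Using this information gives faster than root-$n$ convergence when the spectrum is summable and the dimension grows.

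The results have three limits. The proofs use the Gaussian tangent law, and we make no claim under misspecification. The constants are not optimized outside Theorem~\ref{thm:shell}, and we have not studied them numerically. Finally, if the entire spectrum is known and \eqref{eq:tail} fails, Theorem~\ref{thm:upper} still applies, but we do not claim that it is sharp over $\mathcal O(\lambda)$.

\appendix
\section{Proofs}

We use Gaussian concentration for Lipschitz functions and the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item Let $q\ge2$. The $L^q$ norm of a centered Gaussian vector, or of a centered Gaussian quadratic form, is at most $C_q$ times its $L^2$ norm. The $L^q$ norm of an average of $N$ i.i.d.\ centered Euclidean vectors is at most $C_qN^{-1/2}$ times that of one term (Marcinkiewicz--Zygmund). The constants do not depend on the dimension.
\item Let $G$ be an $N\times d$ standard Gaussian matrix and $D\succeq0$. With probability at least $1-2e^{-N}$,
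\[
\|GDG^\top-(\tr D)I\|\le\tfrac12\tr D+C_0N\|D\|,
\]
where $C_0$ is absolute. This is Bernstein's inequality applied on a $1/4$-net of the unit sphere of $\R^N$ \citep[Secs.~2.8 and 4.4]{vershynin}.
\item If $G$ is $N\times k$ standard Gaussian, $\zeta\sim N(0,I_N)$, and $\mathcal U$ is a closed set of unit vectors, then \citep{gordon}
\[
\E\min_{\|v\|=1}\max_{u\in\mathcal U}u^\top Gv\ge\E\max_{u\in\mathcal U}u^\top\zeta-\sqrt k .
\]
\item Let $\zeta$ be standard Gaussian, let $u$ be a vector field in the Gaussian Sobolev space $W^{1,2}$, and put $\Delta(u)=\zeta^\top u-\operatorname{div}u$. Then $\E[u^\top\nabla f]=\E[f\Delta(u)]$ for $f\in W^{1,2}$, and $\E\Delta(u)^2\le\E\|u\|^2+\E\|Du\|_F^2$ \citep[Prop.~1.3.1]{nualart}.
\item Consider smooth positive densities indexed by a vector $\alpha$, with centered scores and constant Fisher information $J_j$ for $\alpha_j$. Under independent priors $\delta_j^{-1}\cos^2(\pi\alpha_j/(2\delta_j))$ on $[-\delta_j,\delta_j]$, every estimator satisfies $\E(\hat\alpha_j-\alpha_j)^2\ge(J_j+\pi^2/\delta_j^2)^{-1}$ \citep{gill}.
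\end{enumerate}

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:base}}.
Put $\gamma=(1-\|a\|^2)^{-1/2}$ and $\Gamma=I+(\gamma-1)aa^\top/\|a\|^2$, with $\Gamma=I$ if $a=0$. The Lorentz boost from $o$ to $\tilde\mu$ has differential $PT_{o\to\tilde\mu}$ at $o$. Its inverse sends $(x_0,x')$ to $(\gamma(x_0-a^\top x'),\Gamma(x'-x_0a))$. It therefore sends $X=e^{\varphi(Z)}(b(r),Z)$ to $e^{\varphi(\tilde Z)}(b(\tilde r),\tilde Z)$, where $\tilde r=\|\tilde Z\|$. This gives the formula for $\tilde Z$, and also
\begin{equation}\label{eq:klein}
\cosh\tilde r=\gamma(1-a^\top K)\cosh r,\qquad
\tilde K:=\frac{\tilde Z}{b(\tilde r)}=\frac{\Gamma(K-a)}{\gamma(1-a^\top K)}.
\end{equation}

We have $W=\psi(r)K$, where $\psi(r)=(\coth r-1/r)\coth r$. This function is smooth, even and positive, with $\psi(0)=1/3$. At infinity $\psi\to1$ and $\psi'\to0$. Hence $\psi\asymp1$, and $\psi'(r)\coth r$ is bounded. Regarded as a function of $\log\cosh r$, the quantity $\varphi(Z)$ has first derivative $\psi(r)$ and second derivative $\psi'(r)\coth r$. By \eqref{eq:klein},
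\[
\log\cosh\tilde r-\log\cosh r=-a^\top K+O(\|a\|^2).
\]
Taylor's theorem now gives the expansion of $\log\omega$, and also $\psi(\tilde r)=\psi(r)+O(\|a\|)$. Since $\Gamma(K-a)=K+O(1)a$, substituting \eqref{eq:klein} into $\tilde W=\psi(\tilde r)\tilde K$ gives \eqref{eq:baseW}.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:moments}}.
The radius $r$ is a $\sqrt{\lambda_+}$-Lipschitz function of a standard Gaussian vector, and $\E r^2=\tau$. Hence $e^{|r-\sqrt\tau|}=O_*(1)$. Both $\log b$ and $\log\cosh$ are $1$-Lipschitz, and $b(\sqrt\tau)^2\asymp1+\tau$. It follows that $b(r)/\sqrt{1+\tau}$, the ratio $h=\cosh r/\cosh\sqrt\tau$, and their reciprocals are all $O_*(1)$. The bounds on $MK$ and $MW$ follow from (F1) and $\psi\asymp1$. Sign changes of single coordinates show that $\E WW^\top$ is diagonal. The lower bound on its entries follows from $(\E|Z_j|)^2\le\E K_j^2\,\E b(r)^2$. This proves (a).

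Next, $a=(\ave h_iK_i)/(\ave h_i)$. The vectors $h_iK_i$ are symmetric, and $1/\ave h_i\le\ave(1/h_i)=O_*(1)$. Thus (F1) gives (b).

Since $b$ is increasing, $|u^\top K|\le\tanh|u^\top Z|$ for every unit vector $u$. Together with $1-\tanh x\ge e^{-2x}$ for $x\ge0$, this gives the first claim in (c). For nonnegative weights summing to one and vectors $K_i$ in the closed unit ball,
\[
1-\Bigl\|\sum_iw_iK_i\Bigr\|^2=\sum_{i,l}w_iw_l(1-K_i^\top K_l)\ge w_1w_2(1-K_1^\top K_2).
\]
Consequently
\begin{equation}\label{eq:convex}
\artanh\Bigl\|\sum_iw_iK_i\Bigr\|\le1+\tfrac12\bigl|\log\{w_1w_2(1-K_1^\top K_2)\}\bigr|.
\end{equation}
For the centroid, $w_i=h_i/\sum_lh_l$, so $\log w_i=O_*(\log N)$. Applying the first claim conditionally on $K_1$ completes the proof.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:clip}}.
Note that $m/24\le k\le N/4$ and $m\le4N$. Put $\bar\lambda=N^{-1}\sum_{j>k}\lambda_j$, so that $\kappa=\lambda_k+\bar\lambda$. The trace $\sum_j\lambda_j/(\lambda_j+\kappa)$ is at most $d\wedge(k+N)\le m$. If $\lambda_k\ge\kappa/2$, its first $k$ terms sum to at least $k/3$. Otherwise $\bar\lambda\ge\kappa/2$, and the remaining terms sum to at least $N/4$. This proves the trace bounds.

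On the second subsample, write $b_i=b(r_i)$ and
\[
S_1=\ave_2(Z_i-b_ia)(Z_i-b_ia)^\top.
\]
Let $\mathcal G_0$ be the intersection of the events in Steps 1--3 below.

\smallskip
\noindent\emph{Step 1: the leading coordinates.}
Apply (F3) with $\mathcal U$ the set of unit vectors with nonnegative entries. Then $\E\max_{u\in\mathcal U}u^\top\zeta=(1+o(1))\sqrt{N/2}$, while $\sqrt k\le\sqrt N/2$. The min-max is $1$-Lipschitz in $G$. Hence, with probability at least $1-Ce^{-cN}$, the positive part of $Gv$ has norm at least $\sqrt N\|v\|/10$ for all $v\in\R^k$. Replacing $v$ by $-v$ gives the same bound for the negative part.

Take $G$ to be the matrix of the first $k$ standardized coordinates of the $Z_i$. For any $v$, the numbers $b_iv^\top a$ all have the same sign. Subtracting them from the $v^\top Z_i$ therefore cannot decrease both the positive and the negative part. Thus
\begin{equation}\label{eq:head}
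v^\top S_1v\ge v^\top\Sigma v/100\qquad\text{for $v$ supported on the first $k$ coordinates}.
\end{equation}
In particular, $\eig_k(S_1)\ge\lambda_k/100$.

\smallskip
\noindent\emph{Step 2: the trailing coordinates.}
Apply (F2) with $D=\diag(0,\dots,0,\lambda_{k+1},\dots,\lambda_d)$. On the resulting event, every unit vector $u\in\R^N$ orthogonal to $(b_i)_i$ satisfies
\[
\frac1N\Bigl\|\sum_iu_i(Z_i-b_ia)\Bigr\|^2=\frac1N\Bigl\|\sum_iu_iZ_i\Bigr\|^2\ge\frac{\bar\lambda}{2}-C_0\lambda_k .
\]
These vectors span a space of dimension $N-1\ge k$, so the right side is also a lower bound for $\eig_k(S_1)$. Combined with Step 1, this gives $\eig_k(S_1)\ge c\kappa$.

\smallskip
\noindent\emph{Step 3: an upper bound.}
Apply (F2) with $D=\Sigma\Sigma_\kappa^{-1}$. On the resulting event, $\ave_2Z_iZ_i^\top\preceq C\Sigma_\kappa$, and hence
\[
S_1\preceq L_1\Sigma_\kappa,\qquad L_1=1+2C+2(\ave_2b_i^2)\,a^\top\Sigma_\kappa^{-1}a .
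\]
In particular, $\eig_k(S_1)\le2L_1\kappa$. Lemma~\ref{lem:moments}(b) and the trace bound give
\begin{equation}\label{eq:amahal}
(1+\tau)\,a^\top\Sigma_\kappa^{-1}a=O_*(m/n),
\end{equation}
so $L_1=O_*(1)$.

\smallskip
\noindent\emph{Step 4: comparison of the matrices.}
Split any $v$ as $v'+v''$, its parts on the first $k$ and on the remaining coordinates. Step 3 gives $v''^\top S_1v''\le2L_1\kappa\|v\|^2$. By \eqref{eq:head},
\[
v^\top\Sigma v\le100\,v'^\top S_1v'+\kappa\|v\|^2\le200\,v^\top S_1v+(400L_1+1)\kappa\|v\|^2 .
\]
Thus $S_1+\eig_k(S_1)I$ and $\Sigma_\kappa$ agree within a factor $CL_1$ in the positive semidefinite order. When $\|a\|\le1/2$, Lemma~\ref{lem:base} shows that $S$ and $\Gamma S_1\Gamma$ agree within a constant factor, as do $\Gamma^2$ and $I$. Finally, $\tilde\Sigma$ and $S+\eig_k(S)I$ agree within a factor of two. Hence $\Gamma^{-1}\tilde\Sigma\Gamma^{-1}$ and $\Sigma_\kappa$ agree within a factor $L=CL_1$. Taking inverses proves the lemma.

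\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:linear}}.
Work on $\mathcal G_1$ and put $\sigma^2=\tr(Q\Sigma)$. Lemma~\ref{lem:clip} gives $\sigma^2\ge m/(72L)$ and $\|\Sigma^{1/2}Q\Sigma^{1/2}\|\le L$. Given the first two subsamples, the $\varepsilon_i$ are i.i.d.\ centered Gaussian quadratic forms, with variance
\[
2\tr\{(Q\Sigma)^2\}/\sigma^4\le2L/\sigma^2\le CL^2/m .
\]
By (F1), $\varepsilon_i=O_*(\theta)$ and $\ave_3\varepsilon_i=O_*(\theta/\sqrt n)$. By \eqref{eq:base},
\[
\frac{Y_i}{\sigma^2}=\omega_i^2\Bigl\{1+\varepsilon_i-\frac{2b(r_i)\,a^\top QZ_i}{\sigma^2}+\frac{b(r_i)^2\,a^\top Qa}{\sigma^2}\Bigr\}.
\]
Equation \eqref{eq:amahal} gives $(1+\tau)a^\top Qa=O_*(m/n)$, so the last term is $O_*(1/n)$. The variable $a^\top QZ_i$ is conditionally Gaussian with variance at most $La^\top Qa$, so the third term is $O_*(\theta/\sqrt n)$. Also $a=O_*(n^{-1/2})$, and therefore $\omega_i^2=1+2a^\top W_i+O_*(1/n)$. Since $1/n\le\theta/\sqrt n$, we obtain
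\[
Y_i/\sigma^2=1+\varepsilon_i+2a^\top W_i+O_*(\theta/\sqrt n).
\]
Averaging, and using $\ave_3W_i=O_*(n^{-1/2})$, gives $\bar Y/\sigma^2=1+O_*(\theta/\sqrt n)$.

Let $\mathcal G=\mathcal G_1\cap\{\bar Y\ge\sigma^2/2\}$. Markov's inequality and Lemma~\ref{lem:clip} give the bound on $\Prob(\mathcal G^c)$. On $\mathcal G$, division yields $y_i=a^\top W_i+\varepsilon_i/2+O_*(\theta/\sqrt n)$. Finally, $a^\top(\tilde W_i-W_i)=O(\|a\|^2)$ by \eqref{eq:baseW}.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:upper}}.
Take $\mu=o$ and $\Sigma=\diag(\lambda)$, and write $V=V_m(\lambda)$. Since $p_j\le1$, we have $V\ge s/(1+m)$. Lemma~\ref{lem:moments}(b) gives
\begin{equation}\label{eq:atail}
a=O_*(\sqrt{s/n}),\qquad\Prob(\|a\|>1/2)\le C_q(s/n)^q .
\end{equation}
If $m<12$, these bounds apply to the centroid of the whole sample. Lemma~\ref{lem:moments}(c) and the Cauchy--Schwarz inequality then give $\E\artanh^2\|a\|\le Cs/n\le CV/n$. Assume now that $m\ge12$.

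\smallskip
\noindent\emph{Step 1: the regression error on $\mathcal G$.}
Put $\Omega=\E WW^\top$, $\tilde\Omega=\ave_3\tilde W_i\tilde W_i^\top$ and $M=\theta(\Omega+\theta I)^{-1}$. By Lemma~\ref{lem:moments}(a),
\[
\tr(MPM)\le C\sum_j\frac{p_j\theta^2}{(p_j+\theta)^2}\le CV.
\]
Lemma~\ref{lem:moments} and \eqref{eq:baseW} therefore give
\begin{equation}\label{eq:weighted}
MW_i=O_*(\sqrt V),\qquad Ma=O_*(\sqrt{V/n}),\qquad M(\tilde W_i-W_i)=O_*(\sqrt{V/n}).
\end{equation}
Since $\|W_i\|\le1$ and $\|\tilde W_i-W_i\|\le C\|a\|$, fact (F1) in the Frobenius norm gives $\tilde\Omega-\Omega=O_*(n^{-1/2})$. As $\theta\ge n^{-1/2}$,
\[
\Xi:=\|(\tilde\Omega+\theta I)^{-1}(\Omega+\theta I)\|\le1+\theta^{-1}\|\tilde\Omega-\Omega\|=O_*(1).
\]
Proposition~\ref{prop:linear} yields
\[
\hat a-a=(\tilde\Omega+\theta I)^{-1}\bigl\{-\theta a+\ave_3\tilde W_i(\varepsilon_i/2+R_i)\bigr\}.
\]
Hence $\|\hat a-a\|$ is at most $\Xi$ times
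\[
\|Ma\|+\frac{\|\ave_3MW_i\varepsilon_i\|}{\theta}
+\frac{\ave_3\|M(\tilde W_i-W_i)\|\,|\varepsilon_i|}{\theta}
+\frac{\ave_3\|M\tilde W_i\|\,|R_i|}{\theta}.
\]
The first, third and fourth terms are $O_*(\sqrt{V/n})$ by \eqref{eq:weighted}. In the second term, $W_i$ is odd in $Z_i$ and $\varepsilon_i$ is even. The summands are thus i.i.d.\ and centered given the first two subsamples, and (F1) gives the same bound on $\mathcal G_1\supset\mathcal G$. Therefore $\hat a-a=O_*(\sqrt{V/n})$ on $\mathcal G$.

\smallskip
\noindent\emph{Step 2: the geodesic error on $\mathcal G$.}
If $\|v\|\le1$, then $\rho(\Exp_{\tilde\mu}u,\Exp_{\tilde\mu}v)\le3\|u-v\|$ for every $u$. For $\|u\|\le2$ this follows from the Lipschitz constant $(\sinh2)/2$, and otherwise from the triangle inequality. On $\mathcal G$, the vector
\[
\T_{\tilde\mu}(o)=-\frac{\artanh\|a\|}{\|a\|}\,a=-a+O(\|a\|^3)
\]
has norm less than one. Since $s/n^3\le CV/n$, we obtain
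\[
\rho(\hat\mu_n,o)\le3\|\hat a-a\|+C\|a\|^3=O_*(\sqrt{V/n}).
\]

\smallskip
\noindent\emph{Step 3: the complement of $\mathcal G$.}
We always have $\ave_3|y_i|\le1$, so
\[
\rho(\hat\mu_n,o)\le\artanh\|a\|+\sqrt n\,\max_i\|\tilde W_i\|.
\]
This is $O_*(\sqrt n)$ by Lemma~\ref{lem:moments}(c). By \eqref{eq:atail} and Cauchy--Schwarz, the event $\{\|a\|>1/2\}$ contributes at most $Cs/n^2$ to the risk. On $\{\|a\|\le1/2\}$ we have $\|\tilde W_i\|\le C(\|a\|+\|K_i\|)$, so the display is $O_*(n^{3/2}\sqrt s)$. As $\Prob(\mathcal G^c)\le Cn^{-10}$, the rest of $\mathcal G^c$ also contributes at most $Cs/n^2$. The inequality $s/n^2\le2V/n$ completes the proof.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:gram}}.
By symmetry take $i=1$. The terms with $n<j\le4n$ have total variance $6n$. It therefore suffices to bound the second moment of
\[
\eta'=\E\Bigl[\sum_{j>4n}(G_{1j}^2-1)\Bigm|A\Bigr].
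\]
We have $\partial A/\partial G_{1j}=\lambda_j(e_1G_j^\top+G_je_1^\top)$. For smooth compactly supported $f$, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E[f(A)\eta']=\E\bigl[Df(A)[e_1w^\top+we_1^\top]\bigr],\qquad w=\sum_{j>4n}\lambda_jG_{1j}G_j .
\end{equation}

We now produce the same variation of $A$ from only $3n$ coordinates. Let $G$ be the $n\times3n$ matrix with columns $G_{n+1},\dots,G_{4n}$; it is independent of $w$. Put
\[
G^+=G^\top(GG^\top)^{-1},\qquad\Lambda=\diag(\lambda_{n+1},\dots,\lambda_{4n}),\qquad u=\Lambda^{-1}G^+w .
\]
Regard $u$ as a vector field in the first row of $G$, with all other variables fixed. Since $G\Lambda u=w$, the derivative of $A$ along $u$ is $e_1w^\top+we_1^\top$.

The derivative of $G^+w$ when the first row moves in direction $h$ is
\[
(I-G^+G)h\,\langle G^+e_1,G^+w\rangle-G^+e_1\,\langle h,G^+w\rangle .
\]
Hence $\|Du\|_F^2\le12n\lambda_{4n}^{-2}\|G^+e_1\|^2\|G^+w\|^2$. For fixed $v\ne0$, the variable $\|v\|^2/\|G^+v\|^2$ has the $\chi^2_{2n+1}$ distribution. Its first two negative moments are $1/(2n-1)$ and $1/\{(2n-1)(2n-3)\}$. Therefore
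\[
\E\|u\|^2+\E\|Du\|_F^2\le\frac{C\,\E\|w\|^2}{n\lambda_{4n}^2}.
\]
The field $u$ is smooth off the span of the other rows of $G$. That span has codimension $2n+1$, so almost every coordinate line misses it. Together with the last bound, this shows that $u\in W^{1,2}$ for almost all values of the fixed variables.

By (F4) and \eqref{eq:ibp}, $\eta'=\E[\Delta(u)\mid A]$, and $\E\eta'^2$ obeys the same bound. Finally, \eqref{eq:tail} gives
\[
\E\|w\|^2=\Bigl(\sum_{j>4n}\lambda_j\Bigr)^2+(n+1)\sum_{j>4n}\lambda_j^2\le C(1+B)^2n^2\lambda_{4n}^2 .
\]

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:span}}.
Let $X_0,\dots,X_n$ be the observations that span $F$. Let $g$ be the boost taking $X_0$ to $o$, followed by an independent Haar orthogonal transformation. Given $g$, the points $gX_1,\dots,gX_n$ are an HWN sample with location $go$ and covariance in $\mathcal O(\lambda)$. The maximal risk of an estimator $\delta$ is therefore at least $\E\rho(\delta_g,go)^2$, where $\delta_g=\delta(gX_1,\dots,gX_n)$.

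Let $\iota$ be the reflection in $F$. Given $X_0,\dots,X_n$, both $g$ and $g\iota$ are uniform on the isometries taking $X_0$ to $o$. Since $\delta_{g\iota}=\delta_g$,
\[
\E\rho(\delta_g,go)^2=\tfrac12\E\{\rho(\delta_g,go)^2+\rho(\delta_g,g\iota o)^2\}\ge\tfrac14\E\rho(o,\iota o)^2=\E\rho(o,F)^2 .
\]

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lower}}.
The upper bound in (a) is Theorem~\ref{thm:upper}. Steps 1--3 prove the lower bound in (a), and their constants may depend on $B$. Steps 4 and 5 prove (b).

\smallskip
\noindent\emph{Step 1: two group submodels.}
Put $\ell=d$ if $d\le4n$, and $\ell=n$ otherwise, so that $\ell\le4m$. Let $U$ act as the identity on the first $\ell$ coordinates and as a Haar orthogonal matrix on the others. Let $\bar P$ be the mixture over $U$ of the laws of an $n$-sample from $\HWN(o,U\diag(\lambda)U^\top)$. Under $\bar P$ we may write $Z_i=U(\sqrt{\lambda_j}G_{ij})_{j\le d}$, with standard normal $G_{ij}$ independent of each other and of $U$.

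With $e_0,\dots,e_d$ the standard basis of $\R^{d+1}$, define the Lorentz generators
\[
E_1=e_0e_1^\top+e_1e_0^\top,\qquad
E_j=(e_0e_j^\top+e_je_0^\top)+(e_1e_j^\top-e_je_1^\top),\quad 2\le j\le\ell .
\]
Thus $E_1$ is a boost, and each other $E_j$ is a boost plus a rotation. The matrices $E_2,\dots,E_\ell$ commute. Consider the two abelian groups
\[
g_\alpha=\exp(\alpha_1E_1)\qquad\text{and}\qquad g_\alpha=\exp\Bigl(\sum_{j=2}^\ell\alpha_jE_j\Bigr).
\]
In the first, $\rho(g_\alpha o,g_{\alpha'}o)=|\alpha-\alpha'|$. In the second, $\cosh\rho(g_\alpha o,g_{\alpha'}o)=1+\|\alpha-\alpha'\|^2/2$. In each case, $g_\alpha\bar P$ is a mixture of sampling laws with location $g_\alpha o$ and covariance in $\mathcal O(\lambda)$. Its density is smooth and positive. By the group property, the Fisher information $J_j$ for $\alpha_j$ does not depend on $\alpha$.

\smallskip
\noindent\emph{Step 2: the information.}
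By \eqref{eq:base}, moving the base point in direction $e_j$ changes $Z$ at rate $W_jZ-b(r)e_j$ and changes $\varphi(Z)$ at rate $-W_j$. By \eqref{eq:density}, the score of one observation for this boost, given $U$, is
\begin{equation}\label{eq:score}
\score_j=b(r)Z_j/\lambda_j-W_j\bigl(Z^\top\Sigma^{-1}Z-d+1\bigr),\qquad j\le\ell .
\end{equation}
The rotation adds $\pm(\lambda_j^{-1}-\lambda_1^{-1})Z_1Z_j$, which vanishes for $j=1$. The score of the mixture is the conditional expectation of the sample score given the data. It equals
\[
\sum_{i=1}^n\bigl\{b(r_i)Z_{ij}/\lambda_j\pm(\lambda_j^{-1}-\lambda_1^{-1})Z_{i1}Z_{ij}-W_{ij}(\xi_i+\eta_i)\bigr\},
\qquad \xi_i=1+\sum_{l\le\ell}(G_{il}^2-1).
\]
Here $\eta_i=0$ if $\ell=d$. Otherwise $\eta_i$ is as in Lemma~\ref{lem:gram}, because the rotated and unrotated trailing coordinates are conditionally independent given their common Gram matrix $A$.

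Changing the sign of $G_{ij}$ reverses the $i$th summand and preserves the others. The summands are therefore centered and uncorrelated. By Lemma~\ref{lem:moments}(a) and H\"older's inequality,
\[
\E\{b(r_i)Z_{ij}/\lambda_j\}^2\le C/p_j,\qquad \E(W_{ij}\xi_i)^2\le C\ell p_j .
\]
The rotation term has second moment at most $\lambda_1/\lambda_j\le1/p_j$.

It remains to bound the term containing $\eta_i$ when $d>4n$. Let $r_i'$ be the norm of the first $n$ coordinates of $Z_i$, and let $\tau'=\sum_{j\le n}\lambda_j$. Condition \eqref{eq:tail} gives $\tau\le(4+B)\tau'$. We have $|W_{ij}|\le C|Z_{ij}|/b(r_i')$, and the right side is independent of $\eta_i$. Lemma~\ref{lem:moments}(a) in dimension $n$ and Lemma~\ref{lem:gram} then give $\E(W_{ij}\eta_i)^2\le Cnp_j$. Altogether,
\begin{equation}\label{eq:J}
J_j\le Cn\,(1/p_j+mp_j),\qquad j\le\ell .
\end{equation}

\smallskip
\noindent\emph{Step 3: the van Trees inequality.}
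Apply (F5) in each submodel with $\delta_j^2=p_j/n$. The prior is supported in the unit ball, where $\|\alpha-\alpha'\|\le C\rho(g_\alpha o,g_{\alpha'}o)$. Given a location estimator $\delta$, choose $\hat\alpha$ in the support of the prior so that $g_{\hat\alpha}o$ is nearest to $\delta$. Then $\|\hat\alpha-\alpha\|\le2C\rho(\delta,g_\alpha o)$. Averaging the bounds from the two submodels gives
\[
\risk(\mathcal O(\lambda))\ge\frac cn\sum_{j\le\ell}\frac{p_j}{1+mp_j^2}.
\]
This proves (a) if $\ell=d$. Otherwise $\ell=m=n$. Since $p_j\le1/j$, the terms with $n/2<j\le n$ sum to at least $np_n/6$. By \eqref{eq:tail}, the omitted terms sum to at most $(3+B)np_n$. This proves (a).

\smallskip
\noindent\emph{Step 4: long tails.}
If $d\le4n$, then (b) is the same as (a). Assume $d>4n$ and put $t=\sum_{j>4n}\lambda_j$. We claim that
\begin{equation}\label{eq:long}
t\ge8C_0n\lambda_{4n}\quad\Longrightarrow\quad\risk(\mathcal O(\lambda))\ge\frac{c\,t}{n(1+\tau)}.
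\end{equation}
Take $n+1$ observations as in Lemma~\ref{lem:span}. By (F2) applied to the coordinates $j>4n$, the Gram matrix of $Z_0,\dots,Z_n$ is at least $(t/4)I$ with probability at least $0.9$. By Markov's inequality, $\sum_ib(r_i)^2\le Cn(1+\tau)$ with probability at least $0.9$. On both events, all real weights with $\sum_iw_i=1$ satisfy
\[
\Bigl\|\sum_iw_iK_i\Bigr\|^2\ge\frac t4\sum_i\frac{w_i^2}{b(r_i)^2}\ge\frac{t}{4\sum_ib(r_i)^2}\ge\frac{c\,t}{n(1+\tau)} .
\]
The minimum of the left side is $\tanh^2\rho(o,F)$, so Lemma~\ref{lem:span} gives \eqref{eq:long}.

\smallskip
\noindent\emph{Step 5: arbitrary spectra.}
Put $t_*=t/(1+\tau)$. Since $mp_j^2\le1$ for $j>4n$, we have $t_*/2\le V_m(\lambda)\le1$. Let $\lambda'$ be the spectrum of a member of $\mathcal N_n(\lambda)$, with normalized eigenvalues $p_j'$. If $t_*\le1/2$, then $p_j'\le2p_j$ for all $j$, and $p_j'\ge p_j$ for $j\le4n$. In that case
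\begin{equation}\label{eq:compareV}
V_m(\lambda')\le2V_m(\lambda)+2t_*\le6V_m(\lambda),\qquad V_m(\lambda)\le4V_m(\lambda')+t_* .
\end{equation}
If $t_*>1/2$, then $V_m(\lambda')\le1\le4V_m(\lambda)$. Theorem~\ref{thm:upper} thus gives the upper bound in (b).

For the lower bound, use (a) if \eqref{eq:tail} holds with $B=8C_0$. Otherwise \eqref{eq:long} gives $\risk(\mathcal N_n(\lambda))\ge ct_*/n$, which suffices if $t_*>1/2$. If $t_*\le1/2$, form $\lambda'$ by multiplying the eigenvalues beyond $4n$ by a positive factor small enough that \eqref{eq:tail} holds with $B=1$. Then (a) gives $\risk(\mathcal N_n(\lambda))\ge cV_m(\lambda')/n$ as well. The second inequality in \eqref{eq:compareV} finishes the proof.

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:envelope}}.
Put $v=\min\{1,\sum_j\min(\lambda_j,m^{-1/2})\}$. Since $p/(1+mp^2)\le\min(p,m^{-1/2})$, every member of $\mathcal E(\lambda)$ has $V_m\le v$. Theorem~\ref{thm:upper} gives the upper bound. Conversely, choose $\epsilon\in(0,1]$ so that $\lambda_j'=\epsilon\min(\lambda_j,m^{-1/2})$ has sum $v$. Then $V_m(\lambda')\ge v/4$ and $\mathcal N_n(\lambda')\subset\mathcal E(\lambda)$, so Theorem~\ref{thm:lower}(b) gives the lower bound. The last assertion follows by dominated convergence.

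\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:compare}}.
Both quantities are invariant under isometries, so take $\mu=o$ and $\Sigma=\diag(\lambda)$.

For (a), put $\rho_F=\rho(\hat\mu_F,o)$. The function $x\mapsto(2n)^{-1}\sum_i\rho(x,X_i)^2$ has gradient $-\bar Z$ at $o$ and gradient zero at $\hat\mu_F$. Since $b(r)\le1+r$, its Hessian has norm at most $1+\bar r+\rho_F$ on the geodesic between these points. Thus $\|\bar Z\|\le\rho_F(1+\bar r+\rho_F)$. The Paley--Zygmund inequality gives $\Prob\{\|\bar Z\|^2\ge\tau/(2n)\}\ge1/12$, and Markov's inequality gives $\Prob(\bar r>24\sqrt\tau)\le1/24$. Hence $\rho_F^2\ge cs/n$ with probability at least $1/24$.

For (b), the location scores are given by \eqref{eq:score} for all $j\le d$. Each $\score_j$ is odd in $Z_j$ and even in the other coordinates, while the covariance scores are even in $Z$. The efficient information is therefore $\diag(\E\score_j^2)$. The estimates leading to \eqref{eq:J} give $\E\score_j^2\le C(1/p_j+dp_j)$.

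For the reverse bound, differentiate the mean of $K_j$ along the boost. By \eqref{eq:klein},
\[
\E[\score_jK_j]=\E(1-K_j^2)\ge\E(1-\tanh^2Z_j)\ge c,
\]
so $\E\score_j^2\ge c/p_j$ by Cauchy--Schwarz. Next put $\xi=Z^\top\Sigma^{-1}Z-d+1$. Given $Z_j$, this is a shifted $\chi^2_{d-1}$ variable, so $\E|Z_j\xi|\ge c\sqrt{d\lambda_j}$. Cauchy--Schwarz gives
\[
\E(W_j\xi)^2\ge c\,(\E|Z_j\xi|)^2/\E b(r)^2\ge cdp_j .
\]
By \eqref{eq:score}, $\E(W_j\xi)^2\le2\E\score_j^2+C/p_j\le C\E\score_j^2$. Thus $\E\score_j^2\asymp1/p_j+dp_j$, which proves (b).

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:shell}}.
Take any sequence of parameters in $\Hh^d\times\shell$ with $d\to\infty$. Apply an isometry so that $\mu=o$ and $\Sigma$ is diagonal. Since $\tau\ge d\lambda_-\to\infty$, Lemma~\ref{lem:moments}(a) gives $\|K\|\to1$ in probability and $\sup_{\|v\|\le1}\E(v^\top K)^2\to0$. The Gram matrix of the Klein coordinates of any fixed number $l$ of observations therefore tends to the identity in probability. So the distance from $o$ to their span tends to $\artanh(l^{-1/2})$.

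With $l=n+1$, Lemma~\ref{lem:span} and Fatou's lemma give the lower bound, because
\[
\artanh\{(n+1)^{-1/2}\}=\arsinh(n^{-1/2}).
\]
An equivariant estimator is fixed by the reflection in the span of its sample, so it lies in that span. Taking $l=n$ gives the second assertion.

For the upper bound, consider \eqref{eq:ideal}. After the isometry, the added point is a positive multiple of $(1,K_0)$, with $K_0$ a deterministic unit vector. The Gram matrix of $K_0,\dots,K_n$ again tends to the identity. Put $D_{il}=1-K_i^\top K_l$. The time coordinates cancel in \eqref{eq:ideal}, and the estimator has Klein coordinate $\sum_iw_iK_i$, where
\[
w_i\propto\bigl\{D_{i+1,i+2}/(D_{i,i+1}D_{i,i+2})\bigr\}^{1/2},\qquad\sum_iw_i=1 .
\]
Each weight tends to $1/(n+1)$, so the error tends to $\artanh\{(n+1)^{-1/2}\}$ in probability. By Lemma~\ref{lem:moments}(c), $\log D_{il}=O_*(1)$ for $i\ne l$. Inequality \eqref{eq:convex} then bounds the fourth moment of the error uniformly in $d$, so the risk converges to $\arsinh^2(n^{-1/2})$. Since the sequence of parameters was arbitrary, the maximal risk has the same limit.

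\end{document}
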